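# The complexity of local polytope relaxations with large separators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear programming relaxations of MAP-MRF inference that are specified by nested pairs of factors, in the regime where both factors of a pair are large. We fix the pattern of factors and pairs, let each node stand for a growing block of binary variables, and determine the complexity of the relaxation for every pattern. It is always NP-complete, PSPACE-complete or EXP-complete, and a simple contraction procedure tells which. The last two results hold already for energies of bounded pathwidth. In particular, there are binary pairwise energies that can be minimized in linear time, while their relaxation with two outer factors and three separators provably requires exponential time.

## 1 Introduction

MAP-MRF inference asks for the minimum of a sum of *factors*, each depending on a subset of discrete variables. A standard approach is to solve a linear programming (LP) relaxation. Werner [22] described a family of relaxations indexed by a set $J$ of nested pairs of factors, with one marginalization constraint per pair. Kolmogorov and Schoenemann [10] extended the TRW-S algorithm to this family.

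The authors of [10] do not require $J$ to contain all nested pairs. Their reason is that a pair of two large factors would make the relaxation computationally infeasible. Such an LP has exponentially many constraints, but its size alone proves nothing. On a junction tree, for example, the relaxation is the original problem, however large the separators are. We therefore ask how hard a relaxation with large separators really is, and how the answer depends on $J$.

**Contributions** We answer this question for every fixed pattern of factors and pairs. Patterns fall into three classes, which we call *acyclic*, *tame* and *wild*. The relaxation is respectively NP-complete, PSPACE-complete and EXP-complete (Theorem 3.3). When separators are nested, the class is not determined by the number of cycles, and the main work is to locate the border between the last two classes.

For wild patterns we get an unconditional lower bound of $2^{\Omega(N)}$ for energies with $N$ variables that dynamic programming minimizes in linear time (Theorem 3.4). The same border also determines whether near-optimal solutions can have small support (Theorem 3.5).

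**Related work** Průša and Werner [18] reduced general linear programming to the relaxation of a pairwise model with three labels and a growing graph. De Loera and Onn [5] proved a similar universality result for three-way tables with prescribed marginals. Succinct encodings often raise complexity by an exponential [17], so these results suggest that *some* pattern should be EXP-hard. They do not say which patterns are, and they do not concern energies that are easy to minimize.

Mezuman et al. [13] showed how to handle certain large factors with pairwise separators. The role of acyclicity in the exactness of marginal constraints goes back to Vorob'ev [21]; see also [1]. Both PSPACE and EXP arise for no-signaling proof systems [8, 9], but there the number of local distributions is exponential. Here it is constant.

Our reduction uses several known ideas. Manne [12] expressed the stationary behaviour of a Markov decision process by an LP. Such processes are P-complete [16], and their succinct versions are EXP-complete [11]. Deterministic periodic problems lead to PSPACE [14]. We build feasible solutions from graph covers [20], described by voltages [7]. We hide values from unwanted factors by parity sharing, in the spirit of the modular construction in [1].

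## 2 Background and notation

We use the notation of [10], except that a node stands for a block of variables. A *pattern* consists of a finite set of nodes $V$, a non-empty family $\mathcal F$ of non-empty subsets of $V$ (factors), and a set $J$ of pairs $(A,B)$ of factors with $B\subset A$. A factor is *outer* if it is not the second member of any pair. The pattern is fixed, and constants in $O(\cdot)$ may depend on it.

An *instance* assigns to each node a block of binary variables, $N$ variables in total. We write $\boldsymbol x_A$ for a labeling of all variables in the blocks of $A$. For each factor the instance specifies a cost $\bar\theta_A(\boldsymbol x_A)$ as a sum of *terms*, each an explicit integer table over some of these variables. The energy is $\sum_A\bar\theta_A(\boldsymbol x_A)$, and its relaxation is

$$\mathrm{LP}(\bar\theta)=\min_{\mu\in\mathcal L(J)}\ \sum_{A\in\mathcal F}\sum_{\boldsymbol x_A}\bar\theta_A(\boldsymbol x_A)\mu_A(\boldsymbol x_A).\tag{1}$$

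Here $\mathcal L(J)$ is the set of families of probability distributions $(\mu_A)$ in which $\mu_B$ is the marginal of $\mu_A$ for each $(A,B)\in J$. The problem RELAX is to decide whether $\mathrm{LP}(\bar\theta)\le q$ for a given instance and a rational $q$.

An instance is a *strip of height $h$* if its variables are listed in columns of size at most $h$, and each term lies within two consecutive columns. For fixed $h$, dynamic programming minimizes the energy of a strip with a linear number of operations.

**Separator graphs** A *separator graph* $G$ is an undirected multigraph without loops. Each vertex $A$ carries a subset of $V$, also denoted by $A$; different vertices may carry the same set. Each edge $e$ carries a non-empty *separator* $S_e$ contained in both endpoints. The relaxation on $G$ has one distribution per vertex, and requires the endpoints of each edge $e$ to have the same marginal on $S_e$. A pattern is a separator graph with $S_e=B$ for $e=(A,B)$.

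We will use the following standard fact. If $G$ is a forest, every feasible solution consists of the marginals of a distribution on *agreeing tuples*, that is, tuples with one labeling per vertex that agree on all separators. To see this, root each tree and sample each vertex conditionally on its separator with its parent.

**Redundant and free edges** For an edge $e$, consider the subgraph formed by the edges $e'$ with $S_{e'}\supseteq S_e$. Let $C_e$ be its connected component containing $e$. Then

$$e'\in C_e\ \Longrightarrow\ C_{e'}\subseteq C_e,\quad\text{with equality if } S_{e'}=S_e.\tag{2}$$

Edge $e$ is *redundant* if it lies on a cycle of $C_e$. Its constraint then follows from those on the rest of the cycle, so it can be deleted; such deletions are known from [15]. A graph without redundant edges is *reduced*. In a reduced graph each $e$ is a bridge of $C_e$. We call $e$ *free* if the whole of $C_e$ is a tree.

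**Proposition 2.1.** *Let $G$ be reduced.*

*(a) If $e'$ lies on a cycle of $C_e$ then $S_{e'}\supsetneq S_e$.*

*(b) If $G$, or one of its subgraphs $C_e$, contains a cycle, then it contains a cycle of free edges.*

We prove this in Appendix A.

## 3 Classification of patterns

### 3.1 Cells

Let $G$ be reduced. A *free component* is a connected component of the subgraph of free edges. Suppose that a free component $U$ contains exactly one cycle $Z$. An *end* at $U$ is a pair $(e,A)$, where $e$ is a non-free edge and $A\in U$ is an endpoint of $e$. The end is *closed* if the component of $A$ in $U\cap C_e$ contains $Z$, and *open* otherwise.

**Definition 3.1.** *A* cell *is a free component $U$ with exactly one cycle $Z$ and no open ends. Its* core *is $K=\bigcap_{e\in Z}S_e$. The graph $G/U$ is obtained by contracting $U$ to one vertex that carries $K$.*

**Proposition 3.2.** *If $U$ is a cell then $G/U$ is a reduced separator graph.*

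See Appendix B for the proof. Patterns are classified by the following procedure.

---
**Algorithm 1** Classification of a pattern

1. Delete redundant edges one at a time until the graph is reduced.
2. If the graph is a forest, return *acyclic*.
3. While the graph has a cell, contract it.
4. If the graph is a forest, return *tame*; otherwise return *wild*.

---

Our proofs apply to any run of the procedure. They also show that all runs give the same answer (Remark 1).

### 3.2 Main results

**Theorem 3.3.**

*(a) For an acyclic pattern RELAX is NP-complete, and it is in P on strips of any fixed height.*

*(b) For a tame pattern RELAX is PSPACE-complete.*

*(c) For a wild pattern RELAX is EXP-complete.*

*In (b) and (c), hardness holds already for distinguishing $\mathrm{LP}(\bar\theta)=0$ from $\mathrm{LP}(\bar\theta)\ge1$ on strips of some fixed height.*

**Theorem 3.4.** *For each wild pattern there is $\kappa>0$ such that no deterministic algorithm decides whether $\mathrm{LP}(\bar\theta)=0$ in time $O(2^{\kappa N})$. This holds on strips of fixed height with $O(N)$ terms and bounded entries.*

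Writing out the LP solves these instances in time $2^{O(N)}$, so the bound is optimal up to the value of $\kappa$. If every outer factor has a *private* node (one that belongs to no other factor), both theorems hold with unary and pairwise terms only.

For approximation, put $M=\sum_A\max|\bar\theta_A|$. In the *coarse problem*, the table entries and an integer $k$ are given in unary, and we must distinguish $\mathrm{LP}(\bar\theta)\le q$ from $\mathrm{LP}(\bar\theta)\ge q+1/k$.

**Theorem 3.5.**

*(a) Suppose that Algorithm 1 reaches a forest after $d$ contractions. For each instance and each integer $k\ge1$ there is a solution of cost at most $\mathrm{LP}(\bar\theta)+2dM/k$ whose entries are multiples of $k^{-d}$. The coarse problem is in NP.*

*(b) Suppose that the pattern is wild. For each $T\ge2$ there is an instance with $M=O(1)$ in which every solution of cost below $\mathrm{LP}(\bar\theta)+1/(4T)$ has more than $2^{T-2}$ non-zero entries. The coarse problem is PSPACE-hard.*

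### 3.3 Examples

**No nested separators** If no separator properly contains another, each $C_e$ is a star and all edges are free. The pattern is then wild exactly when some component has two cycles. For instance, link two outer factors $\{u,1,\dots,m\}$ and $\{u',1,\dots,m\}$ to each of $\{1\},\dots,\{m\}$. This pattern is acyclic for $m=1$, tame for $m=2$ and wild for $m\ge3$. Its outer factors have private nodes, which gives the last claim of the abstract.

**Sherali-Adams patterns** Take all non-empty subsets of size at most $\ell$ of $m$ nodes and all nested pairs, where $2\le\ell<m$. The edges between sets of sizes $\ell$ and $\ell-1$ are never deleted and are free. They form a connected graph of minimum degree at least two, which is a single cycle only for $m=3$. The pattern is therefore tame for $m=3$ and wild for $m\ge4$.

**Nested separators** In the patterns below we list the outer factors, add all their non-empty intersections, and link all nested pairs. Each reduced graph is connected and has two independent cycles.

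| Outer factors | Class | Reason |
|---|---|---|
| $v12,\ 23,\ 31,\ v45,\ 56,\ 64$ | wild | a free component has two cycles |
| $v12,\ v23,\ v31,\ v45,\ v56,\ v64$ | tame | both cycles are cells with core $\{v\}$ |
| $uv12,\ v23,\ v31,\ vw,\ wu$ | wild | the only free cycle lies in a component with an open end at $vw$ |

## 4 Upper bounds

Problem (1) has exponential size, so RELAX is always in EXP.

On a forest the optimum is attained by an agreeing tuple, so RELAX is in NP. It is NP-hard because Max-Cut can be placed in one factor. For a strip of height $h$, an agreeing tuple is a labeling of columns of size at most $h|\mathcal F|$, with equality constraints inside each column. Dynamic programming finds the best one. This proves Theorem 3.3(a).

### 4.1 Eliminating a cell

Let $U$ be a cell with cycle $Z$ and core $K$, and fix an edge $e_0=AA'$ of $Z$. A *turn* is an agreeing tuple on the tree $U-e_0$. Its cost is the sum of its vertex costs. It goes *from $z$ to $z'$*, where $z,z'$ are the restrictions to $S_{e_0}$ of its labelings at $A,A'$.

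In a turn, all vertices of $Z$ induce the same labeling $\xi$ of $K$. Since all ends are closed, we also have:

$$\text{for each end }(e,B)\text{, the labeling at }B\text{ agrees with }\xi\text{ on }S_e.\tag{3}$$

Any two labelings $z,z'$ of $S_{e_0}$ that extend $\xi$ are joined by a turn. Indeed, each $v\in S_{e_0}-K$ is missing from the separator of some edge of $Z-e_0$. That edge splits $U-e_0$ into a part containing $A$ and a part containing $A'$. Label $v$ by $z_v$ in the first part and by $z'_v$ in the second. Label $K$ by $\xi$ everywhere, and all other nodes by zeros.

Let $W_\xi(z,z')$ be the least cost of a turn from $z$ to $z'$. View $W_\xi$ as a weighted digraph on the extensions of $\xi$, and let $\theta_K(\xi)$ be its minimum cycle mean. We give the new vertex of $G/U$ the cost $\theta_K$.

**Lemma 4.1.** *The relaxations on $G$ and $G/U$ have the same value.*

*Proof.* A solution on $G$ gives a distribution on turns. The constraint on $e_0$ says that $z$ and $z'$ have the same law. Both determine $\xi$, so this remains true conditionally on $\xi$. The conditional law of $(z,z')$ is thus a unit circulation. Decomposing it into cycles shows that the conditional expected cost is at least $\theta_K(\xi)$. By (3), using the law of $\xi$ as $\mu_K$ gives a feasible solution on $G/U$, and its cost is no larger.

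Conversely, given a solution on $G/U$, draw $\xi$ from $\mu_K$ and then a uniformly random turn of an optimal cycle of $W_\xi$. By (3) this gives a feasible solution on $G$ with the same cost. □

### 4.2 Consequences for tame patterns

**Membership in PSPACE** Expand the costs into explicit tables of total length $L$, which is at most exponential in the input length. One contraction can be carried out as follows. Bring all numbers to a common denominator, compute $W_\xi$ by enumerating $L^{O(1)}$ tuples, and set

$$\theta_K(\xi)=\min_{1\le j\le L}\ \min_z\ W_\xi^{\,j}(z,z)/j,$$

where the powers are min-plus matrix powers.

Iterated integer products and min-plus powers can be computed by uniform circuits of polynomial size and polylogarithmic depth [4]. A contraction is therefore computable in space $(\log L)^{O(1)}$ [2], and its output has length $L^{O(1)}$. We compose a constant number of contractions, recomputing intermediate bits on demand, and finish by enumerating agreeing tuples on the forest. The total space is polynomial in the input length.

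**Proof of Theorem 3.5(a)** We use induction on $d$, allowing real costs. The case $d=0$ was treated above. Contraction does not increase $M$, so take the solution on $G/U$ given by the induction hypothesis.

For each $\xi$, repeat an optimal cycle of $W_\xi$ periodically. By averaging, some $k-1$ consecutive turns cost at most $(k-1)\theta_K(\xi)$. Close them up with one more turn, which costs at most $\theta_K(\xi)+2M$. Now use this closed walk in place of the optimal cycle in the proof of Lemma 4.1. The common denominator is multiplied by $k$, and the cost grows by at most $2M/k$.

For the coarse problem, this gives a solution within $1/(2k)$ of the optimum with polynomial support and polynomial denominator. It can be guessed and checked. □

## 5 Lower bounds

We will make the LP simulate a machine that makes choices and tosses coins. One closed walk in the graph will force the law of the machine's state to be stationary. A second walk will force the coin to be fair.

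The obstacle is that data stored in $S_e$ is shared throughout $C_e$. In the solutions that we construct, it has to stay unchanged around every cycle of $C_e$. The next definition describes walks for which this does no harm.

### 5.1 Loop systems

A *voltage assignment* $\phi$ gives each directed edge an element of the free group on $a,b$, with reversed edges receiving inverse elements. The voltage of a walk is the product along the walk. For a closed walk $\gamma=(A_0,e_1,A_1,\dots,e_k,A_k=A_0)$, let $\gamma_{>i}$ be its part after $e_i$, and put

$$H_i(\gamma)=\{\phi(\gamma_{>i})^{-1}\phi(Q)\phi(\gamma_{>i})\mid Q\text{ is a closed walk at }A_i\text{ in }C_{e_i}\}.\tag{4}$$

If $e_i$ is free then $H_i(\gamma)=\{1\}$.

**Definition 5.1.** *A* loop system *consists of a voltage assignment $\phi$ and two non-empty closed walks $\alpha,\beta$ at a vertex $A_0$ such that*

1. *$\phi(\alpha)\in\{1,a\}$, and $H_i(\alpha)=\{1\}$ for all $i$;*
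2. *$\phi(\beta)=b$, and $H_i(\beta)\subseteq\langle a\rangle$ for all $i$.*

*It is* full *if $\phi(\alpha)=a$.*

**Theorem 5.2.** *The reduced graph of a tame pattern has a loop system. The reduced graph of a wild pattern has a full loop system.*

This is the combinatorial core of the classification, and we prove it in Appendix C.

### 5.2 Simulating a machine

The states of a *machine* are all bit strings of some length. Each state $s$ has a clock value $t(s)\in\{0,\dots,T-1\}$, and the initial state $s_0$ has $t(s_0)=0$. The next state $\delta(s,c,r)$ depends on a *choice* $c\in\{0,1\}$ and a *coin* $r\in\{0,1\}$.

If $t(s)<T-1$, the transition increases the clock by one. Otherwise $s$ is *final* and $\delta(s,c,r)=s_0$. Some final states are *rejecting*. The machine is *coin-free* if $\delta$ does not depend on $r$.

Let $p(s)$ be the least achievable probability of rejection from $s$. On final states it is the indicator of rejection, and on other states

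$$p(s)=\min_c\tfrac12\big[p(\delta(s,c,0))+p(\delta(s,c,1))\big].$$

We write $p^*=p(s_0)$.

**The instance** Fix a loop system in the reduced graph. If it is full, put $\bar r=1-r$. Otherwise assume that the machine is coin-free and put $\bar r=r$.

A *register on* $S\subseteq V$ consists of equally long bit strings, called *shares*, one in each block of $S$. Its *value* is their bitwise XOR.

For $\gamma\in\{\alpha,\beta\}$ and each position $i$ of $\gamma$, create a register $y^\gamma_i$ on $S_{e_i}$. The registers of $\alpha$ hold triples (state, choice, coin), and those of $\beta$ hold states. Blocks left empty receive a dummy variable. At the $i$-th intermediate vertex of $\gamma$ we place the condition

$$y^\gamma_i=y^\gamma_{i+1}.\tag{5}$$

At $A_0$ we write $(s,c,r)=y^\alpha_1$ and place the four conditions

$$y^\alpha_{\rm last}=(s,c,\bar r),\qquad y^\beta_1=\delta(s,c,r),\qquad y^\beta_{\rm last}=s,\qquad s\text{ is not rejecting}.\tag{6}$$

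The cost $\bar\theta_A$ is the number of violated conditions at $A$. In particular $M=O(1)$.

**Theorem 5.3.** *(a) Every feasible solution has cost at least $p^*/(2T)$. (b) If $p^*=0$ then $\mathrm{LP}(\bar\theta)=0$.*

*Proof.* **Part (a)** Split the cost as $\eta_\alpha+\eta_\beta+\eta_0$. The first two summands come from the equalities for $\alpha$ and for $\beta$ in (5) and (6), and $\eta_0$ is the probability that $s$ is rejecting.

A register has the same law at both endpoints of its edge. The total variation distance between the laws of two jointly distributed variables is at most the probability that they differ. Following the two walks, we get under $\mu_{A_0}$

$$d_{TV}\big((s,c,r),(s,c,\bar r)\big)\le\eta_\alpha,\qquad d_{TV}\big(\delta(s,c,r),s\big)\le\eta_\beta.\tag{7}$$

Define $\psi(s)=p(s)+p^*t(s)/T\in[0,2]$. For all $s,c,r$ we have

$$\psi(s)+p^*/T-[s\text{ is rejecting}]\ \le\ \tfrac12\big[\psi(\delta(s,c,r))+\psi(\delta(s,c,\bar r))\big].$$

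For non-final $s$ this follows from the definition of $p$. For final $s$ both sides equal $p^*$. Taking expectations and using (7) gives

$$\mathbb E\psi(s)+p^*/T-\eta_0\ \le\ \mathbb E\psi(\delta(s,c,r))+\eta_\alpha\ \le\ \mathbb E\psi(s)+2\eta_\beta+\eta_\alpha,$$

which proves (a).

**Part (b)** Fix an optimal choice in each state, and let $\Omega=\{0,\dots,T-1\}\times\{0,1\}^T$. For $\omega=(t,\rho)$, let $s(\omega)$ be the state reached from $s_0$ with coins $\rho_0,\dots,\rho_{t-1}$. Let $c(\omega)$ be the choice in that state, and let $r(\omega)=\rho_t$. Since $p^*=0$, no $s(\omega)$ is rejecting.

Let the free group act on $\Omega$ from the right: $a$ flips $\rho_t$, and $b$ increases $t$ modulo $T$. Then $a$ preserves $s$ and $c$ and flips $r$, while

$$s(\omega b)=\delta(s(\omega),c(\omega),r(\omega)).$$

Put $g^\alpha(\omega)=(s(\omega),c(\omega),\overline{r(\omega)})$ and $g^\beta(\omega)=s(\omega)$. For a vertex $A\in C_{e_i}$ define

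$$y^\gamma_i(A,\omega)=g^\gamma\big(\omega\,\phi(P)\,\phi(\gamma_{>i})\big),\tag{8}$$

where $P$ is a walk in $C_{e_i}$ from $A$ to $A_i$. Changing $P$ multiplies the argument on the right by an element of $H_i(\gamma)$. This does not affect the value, by Definition 5.1 and because $g^\beta$ is invariant under $a$. For $A\notin C_{e_i}$ set $y^\gamma_i(A,\omega)=0$.

We define $\mu_A$ as follows. Draw $\omega$ uniformly. Independently for each register, draw uniform shares whose XOR is $y^\gamma_i(A,\omega)$. Keep the shares that lie in the blocks of $A$.

To check feasibility, take an edge $e$ from $A$ to $B$. If $S_{e_i}\not\subseteq S_e$, then $S_e$ contains only some of the shares of $y^\gamma_i$. At both endpoints these shares are uniform and independent of $\omega$ and of the other registers. If $S_{e_i}\subseteq S_e$, then either $e\in C_{e_i}$ or neither endpoint is in $C_{e_i}$. In both cases

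$$y^\gamma_i(A,\omega)=y^\gamma_i(B,\omega\phi(e)).$$

The permutation $\omega\mapsto\omega\phi(e)$ is the same for all registers, so $\mu_A$ and $\mu_B$ agree on $S_e$.

Finally, at $A_i$ formula (8) gives both $y^\gamma_i$ and $y^\gamma_{i+1}$ the value $g^\gamma(\omega\phi(\gamma_{>i}))$, so (5) holds. At $A_0$ it gives $y^\gamma_{\rm last}=g^\gamma(\omega)$ and $y^\gamma_1=g^\gamma(\omega\phi(\gamma))$. Hence $y^\alpha_1=(s(\omega),c(\omega),r(\omega))$ and $y^\beta_1=s(\omega b)$, so (6) holds. The cost is zero. □

### 5.3 Hardness results

Fix a one-tape Turing machine whose moves may depend on a choice bit and a coin. Assume that it accepts by permanently marking its first cell. Given an input, a space bound $n$ and a power of two $T\le2^n$, we obtain a machine in the above sense. Its state consists of $n$ tape cells, which also encode the head and the control state, and a binary counter. The local update rule for cells is extended arbitrarily to invalid strings, without using the coin if the Turing machine ignores it. A final state rejects if its first cell is unmarked.

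**Proposition 5.4.** *For such a machine, the instance of section 5.2 can be replaced, in time polynomial in $n$, by a strip with the same LP value. The strip has bounded height, $O(n)$ variables and $O(n)$ terms with values in $\{0,1\}$. A labeling of zero cost at a factor satisfies all conditions placed there. If all outer factors have private nodes, the same LP value can be obtained with $O(n)$ unary and pairwise terms with bounded entries, again on a strip of bounded height.*

The construction is in Appendix D. We also use three published results.

- A language decidable in time $2^{O(n)}$ is accepted by an alternating Turing machine in space $O(n)$, and alternating polynomial space equals EXP [3].
- Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier, perfect completeness and soundness error $1/2$ [19].
- Every language in P has such a proof in which the verifier also uses only logarithmic space [6]. By padding, every language in EXP has one whose verifier uses polynomial space and exponential time.

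**Proof of Theorem 3.3(b,c)** The upper bounds were shown in section 4. For a tame pattern, simulate a deterministic polynomial-space machine for a PSPACE-complete language. For a wild pattern, simulate the polynomial-space verifier for an EXP-complete language, treating the prover's bits as choices.

In both cases $T$ is exponential, $p^*=0$ on yes-inputs, and $p^*\ge1/2$ on no-inputs. By Theorem 5.3 the LP value is respectively $0$ or at least $1/(4T)$. It remains to multiply all terms by $4T$. □

**Proof of Theorem 3.4** By the time hierarchy theorem, some language is decidable in time $O(4^m)$ but not in time $O(2^m)$, where $m$ is the input length. Take an alternating machine for it with space $O(m)$. Treat existential moves as choices and universal moves as coins, and let $T=2^{O(m)}$ exceed the number of configurations.

Then $p^*=0$ exactly on yes-inputs, and so by Theorem 5.3 the LP value is zero exactly on yes-inputs. The strip has $N=O(m)$ variables, which gives the claim for small enough $\kappa$. □

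**Proof of Theorem 3.5(b)** For hardness, simulate the polynomial-time verifier for a PSPACE-complete language. Now $T$ is polynomial, and the LP value is $0$ or at least $1/(4T)$.

For the support bound, apply section 5.2 to a machine that records its first $T-1$ coins and has no rejecting states. The LP value is $0$. Suppose that a solution $\mu$ has at most $2^{T-2}$ non-zero entries. Declare rejecting every final state that does not occur as $s$ under $\mu_{A_0}$. This leaves the cost of $\mu$ unchanged, but the new machine has $p^*\ge1/2$. By Theorem 5.3(a) the cost of $\mu$ is at least $1/(4T)$. □

**Remark 1** The support bounds in parts (a) and (b) of Theorem 3.5 are incompatible for large $T$. So if one run of Algorithm 1 returns *wild*, all runs do. Next, if a run returns *tame*, take a coin-free machine with $T=2$ and no rejecting states. The LP value is $0$, and no integral solution attains it because $\delta(s,c,r)\ne s$. So no run returns *acyclic*.

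**Relation to message passing** Vector $\bar\theta$ is *$J$-consistent* if there are non-empty sets $\mathcal R_A\subseteq\arg\min\bar\theta_A$ such that $\mathcal R_B$ is the projection of $\mathcal R_A$ for each $(A,B)\in J$. This is the stopping condition of min-sum diffusion and, up to reparameterization, of TRW-S [10, Theorem 4.5].

**Corollary 5.5.** *For a wild pattern, deciding whether $\bar\theta$ is $J$-consistent is EXP-complete, even on strips of fixed height.*

*Proof.* Arc consistency on the explicit tables gives membership. For hardness, simulate an alternating polynomial-space machine. If some $\min\bar\theta_A$ is positive, which dynamic programming detects, then $p^*>0$ and we output a fixed inconsistent instance. Assume now that all minima are zero.

If $p^*=0$, the supports of a zero-cost solution show $J$-consistency. Conversely, suppose that sets $\mathcal R_A$ exist, and consider the triples $(s,c,r)$ occurring in $\mathcal R_{A_0}$. Following $\alpha$ shows that they are closed under flipping $r$. Following $\beta$ shows that each $\delta(s,c,r)$ again occurs as a state $s$. No occurring state rejects, so downward induction on the clock gives $p(s)=0$ for all of them. Following transitions past a final state shows that $s_0$ occurs. □

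## 6 Conclusions

We determined the complexity of the relaxation for every fixed pattern of large factors and separators. The warning in [10] is correct in a strong sense for wild patterns: no representation of the messages gives an exact solver with subexponential worst-case time, even on energies that are minimized in linear time. Tame patterns are hard to solve exactly, but have near-optimal solutions of small support.

The classification allows arbitrary terms inside a factor. We leave open whether it stays the same for pairwise terms when outer factors have no private nodes. It would also be useful to know which special costs, such as the cardinality potentials used in [10], make large separators tractable.

## Appendix A: proof of proposition 2.1

**Part (a)** We have $S_{e'}\supseteq S_e$. Equality would give $C_{e'}=C_e$ by (2), so $e'$ would be redundant.

**Part (b)** Let $R$ be the graph in question. If all its edges are free we are done. Otherwise pick a non-free edge $e'\in R$ with $|S_{e'}|$ largest. Then $C_{e'}\subseteq R$ contains a cycle. By part (a) the edges of this cycle have larger separators, so they are free.

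## Appendix B: proof of proposition 3.2

A closed end $(e,A)$ has $Z\subseteq C_e$, so $S_e\subseteq K$. No non-free edge $e$ has both endpoints in $U$: they would be joined in $U\cap C_e$, making $e$ redundant. Thus $G/U$ is a separator graph.

Suppose that in $G/U$ an edge $e$ lies on a cycle whose separators all contain $S_e$. Since $G$ is reduced, the cycle passes through the new vertex, via two ends $(e',A')$ and $(e'',A'')$. Both are closed, so $A'$ and $A''$ are joined in $U$ by edges whose separators contain $S_{e'}$ or $S_{e''}$, and hence contain $S_e$. Inserting this path shows that $e$ is redundant in $G$, a contradiction.

## Appendix C: proof of theorem 5.2

**Tame patterns** By Proposition 2.1(b) there is a cycle $\beta$ of free edges. Give one of its edges voltage $b$ and all other edges voltage $1$. Let $\alpha$ traverse the first edge of $\beta$ and return along it. This is a loop system.

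**Undoing contractions** Suppose that $U$ is a cell of $G$ and that $G/U$ has a full loop system. Give the edges of $U$ voltage $1$, and complete the two walks with paths in $U$. If the base vertex was the contracted one, replace it by any vertex of $U$.

The inserted edges are free. For any other edge $e$, a closed walk in $C_e$ in $G$ contracts to a closed walk in $C_e$ in $G/U$ with the same voltage. Hence we obtain a full loop system in $G$.

It therefore suffices to treat a reduced graph $G$ that has a cycle but no cell.

**A free component with two cycles** If there is such a component, take a spanning tree of it and two of its edges outside the tree. Give these two edges voltages $a$ and $b$, and all other edges voltage $1$. Joining their fundamental cycles to a common base vertex through the tree gives $\alpha$ and $\beta$. All their edges are free, so we are done.

**The remaining case** Let $U_1,\dots,U_m$ be the free components containing a cycle. There is at least one, by Proposition 2.1(b). Each $U_i$ has exactly one cycle $Z_i$, and has an open end because it is not a cell. Choose an open end $(e_i,B_i)$ at $U_i$ with $|S_{e_i}|$ largest, and put $D_i=C_{e_i}$.

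Draw an arc $i\to j$ whenever $Z_j\subseteq D_i$. By Proposition 2.1(b) each $i$ has an outgoing arc. Take a shortest directed cycle, possibly a loop, and renumber it as $1\to2\to\dots\to k\to1$. It has no chords, so for $i,j\le k$

$$Z_j\subseteq D_i\iff j\equiv i+1\pmod k.\tag{9}$$

Indices below are taken modulo $k$.

Let $P_i$ be a simple path in $D_i$ from $B_i$ to $Z_{i+1}$. We claim that $P_i$ may be assumed to start with $e_i$. First, $P_i$ contains a non-free edge. Otherwise it would stay in $U_i$, so that $k=1$ and $(e_1,B_1)$ would be closed. Let $e'$ be its first non-free edge, entered from $B'\in U_i$. The end $(e',B')$ is open, since otherwise $C_{e'}\subseteq D_i$ would make $(e_i,B_i)$ closed. By maximality $S_{e'}=S_{e_i}$, and so $C_{e'}=D_i$. Replacing $(e_i,B_i)$ by $(e',B')$ and shortening $P_i$ proves the claim.

Let $\beta$ be the closed walk at $B_1$ that follows $P_1,\dots,P_k$ in turn, moving from the end of $P_i$ to $B_{i+1}$ inside $U_{i+1}$. For $2\le i\le k$ we have $e_1\notin D_i$, since otherwise $Z_2\subseteq D_1\subseteq D_i$, contrary to (9). So $\beta$ uses $e_1$ exactly once, as its first edge.

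Pick an edge $e_*$ of $Z_1$ and give it voltage $a$. Give voltage $1$ to all edges other than $e_*$ and $e_1$. The part of $\beta$ after $e_1$ now has some voltage $a^j$, and we set $\phi(e_1)=ba^{-j}$. Then $\phi(\beta)=b$.

Let $\alpha$ go inside $U_1$ from $B_1$ to $Z_1$, once around $Z_1$, and back, in the direction that gives voltage $a$. All its edges are free, so the first condition of Definition 5.1 holds.

For the second condition, note that all suffixes $\beta_{>i}$ with $i\ge1$ have voltage in $\langle a\rangle$. So we must show that, for each edge $e$ traversed by $\beta$, every closed walk in $C_e$ at the head of $e$ has voltage in $\langle a\rangle$. This is clear if $e$ is free. It is also clear if $e\in P_i$ with $i\ne1$, because then $C_e\subseteq D_i$ avoids $e_1$.

It remains to consider $e\in P_1$, for which $C_e\subseteq D_1$. The bridge $e_1$ splits $D_1$ into a *near side* containing $B_1$ and a *far side* containing the rest of $P_1$. We claim that $e_*$ lies on no cycle of the near side.

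Suppose that it lies on such a cycle $Z$. If $Z=Z_1$ then $Z_1\subseteq D_1$. Otherwise follow $Z$ from $e_*$ to its first edge $e'$ outside $U_1$. This gives an end at $U_1$, and $S_{e'}\supsetneq S_{e_1}$ by Proposition 2.1(a). By the maximality of $|S_{e_1}|$ this end is closed, so again $Z_1\subseteq C_{e'}\subseteq D_1$. Now (9) gives $k=1$. But then $P_1$ ends on $Z_1$, so all of $Z_1$, including $e_*$, is on the far side. This contradiction proves the claim.

By the claim, every closed walk on the near side has voltage $1$. In a closed walk of $D_1$ based on the far side, each excursion across $e_1$ therefore contributes $\phi(e_1)^{-1}\phi(e_1)=1$. The other edges contribute powers of $a$. The head of $e$ is on the far side, so the second condition holds and the loop system is full.

## Appendix D: proof of proposition 5.4

**Strips** Put into column $j$ all shares of tape cell $j$ and of counter bit $j$, over all registers, with the least significant bit first. Shares of choices and coins go into the first column.

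Each condition in (5) and (6) can be checked by an automaton with $O(1)$ states that reads the columns from left to right. Its transition function $\tau_j$ may depend on the column. For the condition involving $\delta$, it remembers $c$, $r$, a bounded window of cells and the carry of the counter. It also keeps two flags, recording whether $y_1^\beta$ so far matches the ordinary successor of $s$ and whether it matches $s_0$. The last carry tells whether $s$ is final, and hence which flag decides.

For a condition placed at $A$, add registers $\sigma_1,\dots,\sigma_n$ on $A$, with $\sigma_j$ in column $j$. Let $\sigma_0$ be the constant initial state of the automaton. Replace the indicator of violation by

$$\sum_{j=1}^n\big[\sigma_j\ne\tau_j(\sigma_{j-1},\text{column }j)\big]+\big[\sigma_n\text{ is not accepting}\big].\tag{10}$$

These terms involve only blocks of $A$ and at most two consecutive columns. Their sum is at least the original indicator. So dropping the new variables from a solution does not increase its cost.

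Conversely, take a solution of the original instance. In each factor containing $A$, give the $\sigma_j$ the true states of the automaton, which are functions of $\boldsymbol x_A$, and draw their shares uniformly subject to these values. In all other factors draw the shares uniformly. On a separator containing $A$, both endpoints extend the old marginal by the same rule. On any other separator, both see independent uniform shares. The extension is thus feasible, and (10) equals the original indicator on it.

**Pairwise terms** Move each term to an outer factor from which its own factor is reachable along pairs of $J$. This does not change the objective on $\mathcal L(J)$. Let $g$ be a $\{0,1\}$-valued term with zero set $Y$, and let $\mathrm{dist}$ denote Hamming distance. Then

$$g(x)=\min_{w\in\{0,1\}^Y}\Big[1+\sum_{y\in Y}w_y\big(\mathrm{dist}(x,y)-1\big)\Big].$$

The expression in brackets is quadratic with bounded integer coefficients. Put the variables $w_y$ into the private block of the outer factor, in a column used by $g$. They occur in no marginalization constraint, so the LP minimizes them out and its value is unchanged.
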